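\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short proof that a scalar log-concave random variable has an essentially unique optimal silence interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports a random variable unless its value lies in a silence set, whose probability must reach a prescribed level. For a scalar log-concave density, and for squared or absolute error, Rabi, Wu, Singh and Johansson showed that the best silence set is an interval, which is either unique or a member of a sliding family of intervals of one length. We give a short, self-contained proof. We fix the length of the interval instead of its probability, and integrate one pointwise inequality. The argument needs no case analysis on the shape of the density, and it treats both error measures together. It also shows that every centered interval is optimal, and that iterated centering converges to one.
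\end{abstract}

\section{Introduction}
Suppose that a sensor observes a random variable~$X$, and that messages to a remote estimator are expensive. The two agree beforehand on a \emph{silence set}~$S$. When $X\notin S$, the sensor transmits~$X$. When $X\in S$, it sends nothing, and the estimator must guess~$X$ from that fact alone. The communication budget puts a lower bound on the probability of~$S$. Which set makes the guess most accurate?

\subsection{Previous results}
Molin and Hirche~\cite{MH} charge a price for each transmission, and improve the silence set and the estimate in turn. They prove that this iteration converges when the densities are symmetric and unimodal. In robust statistics, the version with a probability constraint is known as impartial trimming~\cite{Gor}; see~\cite{GGM} for elliptical distributions. For the related problem of quantization, log-concavity has long been known to give uniqueness~\cite{Tru,Kie}.

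Rabi, Wu, Singh and Johansson~\cite[Theorems~1 and~2]{RWSJ} described the optimal silence sets of all scalar log-concave densities. Theirs is the only earlier proof that we know. It first reduces the problem to intervals by an exchange argument. It then slides an interval of fixed probability, using the implicit function theorem, and compares the speed of the midpoint with that of the best estimate. This takes one inequality for the mean and another for the median. Finally, it sorts densities into three classes by their tails, and examines six ways in which the graphs of the midpoint and the estimate can meet or miss each other.

\subsection{Our results}
We reprove both of these theorems, as Theorem~\ref{thm:main} below, without any of those steps. In Section~\ref{sec:centering}, monotone convergence produces an interval whose best estimate is its midpoint. In Section~\ref{sec:unique}, we compare this interval directly with every admissible measurable set. The comparison takes one line, Inequality~\eqref{eq:chain}, and its equality case lists all the optimal sets.

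The tools are classical. The comparison is a multiplier argument of Neyman--Pearson type, and the multiplier plays the part of the transmission price in~\cite{MH}. The unimodality in Lemma~\ref{lem:peak} is an instance of Ibragimov's theorem~\cite{Ibr}. We prove it directly, by the sign-change argument of total positivity~\cite{Kar}. Unimodality has also been used to study the uniqueness of M-estimates of location under asymmetric laws~\cite{Miz}. Our contribution is to combine these tools so that the probability constraint never has to be differentiated.

\section{Centering converges}\label{sec:centering}
Throughout, $X$ is scalar and its density~$p$ is log-concave:
\begin{equation}\label{eq:lc}
p\bigl(\lambda x+(1-\lambda)z\bigr)\ \ge\ p(x)^{\lambda}\,p(z)^{1-\lambda},
\qquad x,z\in\R,\quad 0<\lambda<1 .
\end{equation}
Such a density is positive precisely on an interval, and it has finite moments because its tails decay at least exponentially. Hence the distribution function~$F$ has a continuous, increasing, integrable inverse~$Q$ on~$(0,1)$, and $p$ is positive on the range of~$Q$.

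The distortion function is either $\delta(u)=u^2$ or $\delta(u)=|u|$. We write $\Prob[S]$ for $\Prob[X\in S]$, and we identify sets that differ by a set of probability zero.

\begin{problem}\label{pbm}
Given $\eta\in(0,1)$, find the measurable sets~$S$ with $\Prob[S]\ge\eta$ that minimize
\[
D(S)\ \triangleq\ \min_{y\in\R}\ \E\bigl[\,\delta(X-y)\bigm| X\in S\,\bigr].
\]
\end{problem}

A minimizing~$y$ is called a best estimate, and is written~$\widehat X_S$. It is the conditional mean for squared error, and a conditional median for absolute error. The two omitted values of~$\eta$ are degenerate. For $\eta=1$, the support of~$p$ is the only admissible set. For $\eta=0$ there is no optimum, since $D$ is undefined on null sets and does not attain its infimum~$0$ on the others.

\begin{definition}[centering, as in~\cite{RWSJ}]
For $c\in\R$, let $r(c)>0$ be the smallest radius for which the interval
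\[
I_c\ \triangleq\ [\,c-r(c),\ c+r(c)\,]
\]
has probability~$\eta$. This interval may reach beyond the support. The \emph{centering} of a set~$S$ is the interval~$I_c$ with $c=\widehat X_S$. We put $m(c)\triangleq\widehat X_{I_c}$, and call $I_c$ \emph{centered} if $m(c)=c$.
\end{definition}

\begin{lemma}\label{lem:fixed}
From any starting point, the iteration $c_{k+1}=m(c_k)$ converges to a fixed point of~$m$. Every fixed point~$c$ has $p(c)>0$.
\end{lemma}
\begin{IEEEproof}
The interval of radius $r(c)+|c-c'|$ around~$c'$ contains~$I_c$, so $r(c')\le r(c)+|c-c'|$. Thus $r(\cdot)$ is $1$-Lipschitz, and $t\triangleq F\bigl(c-r(c)\bigr)\in[0,1-\eta]$ is a continuous, non-decreasing function of~$c$. Given $X\in I_c$, the variable~$F(X)$ is uniform on $[t,t+\eta]$. So, for squared and absolute error respectively,
\[
m(c)=\frac1\eta\int_t^{t+\eta}Q(s)\,ds
\qquad\text{or}\qquad
m(c)=Q\Bigl(t+\frac\eta2\Bigr).
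\]
Both expressions lie in the range of~$Q$, where $p>0$. Both are continuous and increasing in~$t$ on the compact interval $[0,1-\eta]$. Hence $m$ is bounded, continuous and non-decreasing. The sequence~$(c_k)$ is therefore bounded and monotone, and its limit is a fixed point.
\end{IEEEproof}

\section{Centered intervals are optimal and essentially unique}\label{sec:unique}
Fix any centered interval~$I_c$; one exists by Lemma~\ref{lem:fixed}. We keep its radius $r\triangleq r(c)$ constant from now on, and define
\[
w(u)\triangleq\max\{\delta(r)-\delta(u),\,0\},
\qquad
K(y)\triangleq\E\bigl[w(X-y)\bigr]=\int_{-r}^{r}w(u)\,p(y+u)\,du .
\]
If each transmission costs~$\delta(r)$ and the estimate under silence is~$y$, then $K(y)$ is the most that the sensor can save, on average, by sometimes staying silent. Since $c$ is the best estimate on~$I_c$,
\begin{equation}\label{eq:Kc}
K(c)=\eta\,\bigl(\delta(r)-D(I_c)\bigr)>0 .
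\end{equation}

\subsection{The center maximizes the saving}
\begin{lemma}\label{lem:peak}
The maximizers of~$K$ form a compact interval~$J$, possibly a single point, which contains~$c$. For every $y\in J$,
\begin{equation}\label{eq:translate}
p(y+u)=p(c+u)\quad\text{for almost every }u\in[-r,r].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function~$w$ is Lipschitz, and is differentiable outside $\{0,\pm r\}$. As $X$ has no atoms, dominated convergence gives, for every~$y$,
\[
K'(y)=-\E\bigl[w'(X-y)\bigr]=\int_{-r}^{r}\delta'(u)\,p(y+u)\,du .
\]
Here $\delta'(u)$ is $2u$ or $\operatorname{sign}u$. So $K'(c)=0$, because $c$ is the conditional mean or median of~$I_c$.

Consider two pairs of points with the same sum. If the outer pair is $x,z$, then the inner pair is $\lambda x+(1-\lambda)z$, $(1-\lambda)x+\lambda z$ for some $\lambda\in[0,1]$. By~\eqref{eq:lc}, the product of~$p$ over the inner pair is at least $p(x)p(z)$. Apply this to the pairs $\{c,\,y+u\}$ and $\{y,\,c+u\}$. The first is the outer pair when $(y-c)u\ge0$, and is the inner pair otherwise. Since $\delta'(u)$ has the sign of~$u$, we get
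\begin{equation}\label{eq:key}
(y-c)\,\delta'(u)\,\bigl[\,p(c)\,p(y+u)-p(y)\,p(c+u)\,\bigr]\ \le\ 0
\qquad\text{for all $y$ and all $u\ne0$.}
\end{equation}
Integrating over $u\in[-r,r]$ and using $K'(c)=0$ gives
\[
(y-c)\,p(c)\,K'(y)\ \le\ 0 .
\]
As $p(c)>0$, the function~$K$ is non-decreasing to the left of~$c$ and non-increasing to the right. It is continuous, is positive at~$c$, and tends to zero at~$\pm\infty$. This proves the first claim.

Now let $y\in J$ with $y\ne c$. Then $K'(y)=0$, so the left side of~\eqref{eq:key} has integral zero. Therefore $p(c)\,p(y+u)=p(y)\,p(c+u)$ for almost every $u\in[-r,r]$. Integrating this against~$w$ gives $p(c)K(y)=p(y)K(c)$. Since $K(y)=K(c)>0$, we have $p(y)=p(c)$, and \eqref{eq:translate} follows.
\end{IEEEproof}

\subsection{One comparison finds all optimal sets}
\begin{theorem}[Rabi, Wu, Singh and Johansson]\label{thm:main}
Let $X$ have a log-concave density on~$\R$, let $0<\eta<1$, and let the distortion be the squared error or the absolute error. Then, up to sets of probability zero, either
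\begin{itemize}
\item Problem~\ref{pbm} has exactly one solution, and it is a bounded interval of probability~$\eta$, or
\item there are unique numbers $l>0$ and $\underline a<\overline a$ such that the solutions are precisely the intervals $[a,a+l]$ with $\underline a\le a\le\overline a$. These are all distinct, and each has probability~$\eta$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $S$ be any measurable set with $\Prob[S]\ge\eta$, and let $y=\widehat X_S$. The definition of~$K$, Lemma~\ref{lem:peak} and Equation~\eqref{eq:Kc} give, in that order,
\begin{equation}\label{eq:chain}
\delta(r)-D(S)
\ =\ \frac{1}{\Prob[S]}\int_S\bigl(\delta(r)-\delta(x-y)\bigr)\,p(x)\,dx
\ \le\ \frac{K(y)}{\Prob[S]}
\ \le\ \frac{K(c)}{\eta}
\ =\ \delta(r)-D(I_c).
\end{equation}
Hence $I_c$ is optimal.

If $S$ is also optimal, then both inequalities are equalities. The first forces $S=[y-r,y+r]$ up to probability zero, because $\delta(r)-\delta(x-y)$ is positive for $|x-y|<r$ and negative for $|x-y|>r$. The second forces $y\in J$. Conversely, if $y\in J$, then by~\eqref{eq:translate} the interval $[y-r,y+r]$ has the same probability and the same distortion as~$I_c$. So the solutions are exactly
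\[
[\,y-r,\ y+r\,],\qquad y\in J .
\]

If $J$ is a point, this is the first alternative. Otherwise it is the second, with $l=2r$ and $[\underline a,\overline a]=J-r$, and we only have to check that the identification of sets creates no ambiguity. By~\eqref{eq:translate} and Fubini's theorem, for almost every $u\in[-r,r]$ the density is almost everywhere constant on $J+u$. These overlapping intervals cover the interior of $J+[-r,r]$, so $p$ equals a single constant almost everywhere there, and this constant is positive because $\Prob[I_c]>0$. Thus the optimal intervals lie within the support. They are therefore distinct, and they determine $l$, $\underline a$ and~$\overline a$.
\end{IEEEproof}

\begin{corollary}\label{cor}
For either distortion, every centered interval is optimal. Starting from any set of positive probability, repeated centering produces intervals whose end points converge to those of an optimal interval.
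\end{corollary}
\begin{IEEEproof}
The centered interval in~\eqref{eq:chain} was arbitrary, which gives the first claim. Repeated centering of~$S$ produces $I_{c_0},I_{c_1},\dots$, where $c_0=\widehat X_S$ and $c_{k+1}=m(c_k)$. The second claim now follows from Lemma~\ref{lem:fixed} and the continuity of~$r(\cdot)$.
\end{IEEEproof}

\section{Concluding remarks}
\subsection{When the sliding family occurs}
In the second alternative, we found that $p$ is almost everywhere constant on an interval of probability greater than~$\eta$. Conversely, if such an interval exists, then each of its sub-intervals of probability~$\eta$ is centered, and so is optimal by Corollary~\ref{cor}. Uniqueness therefore fails in exactly this situation, whichever of the two distortions is used.

\subsection{Random vectors}
Inequality~\eqref{eq:chain} does not use the order of the real line. Let $X$ have a log-concave density on~$\R^n$, and let $\delta(u)=u^TMu$ with $M$ symmetric and positive definite. Suppose that the ellipsoid $B=\{x:\delta(x-c)\le\alpha\}$ has probability~$\eta$ and conditional mean~$c$. Define $K$ as before, from the log-concave function $w=\max\{\alpha-\delta,0\}$. Pr\'ekopa's theorem~\cite{Pre} states that the convolution of two integrable log-concave functions is log-concave, so $K$ is log-concave. Moreover $K(c)>0$ and $\nabla K(c)=2M\int_B(x-c)\,p(x)\,dx=0$, so $c$ maximizes~$K$. With $\alpha$ in place of~$\delta(r)$, Inequality~\eqref{eq:chain} then shows that $B$ is optimal, and that every optimal set is a translate of~$B$. The scalar proof above does not depend on this remark.

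\begin{thebibliography}{10}
\bibitem{MH} A.~Molin and S.~Hirche, ``Event-triggered state estimation: An iterative algorithm and optimality properties,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~11, pp.~5939--5946, 2017. See also arXiv:1203.4980.

\bibitem{Gor} A.~Gordaliza, ``Best approximations to random variables based on trimming procedures,'' \emph{J. Approximation Theory}, vol.~64, no.~2, pp.~162--180, 1991.

\bibitem{GGM} L.~A. Garc\'ia-Escudero, A.~Gordaliza, and C.~Matr\'an, ``A central limit theorem for multivariate generalized trimmed $k$-means,'' \emph{Ann. Statist.}, vol.~27, no.~3, pp.~1061--1079, 1999.

\bibitem{Tru} A.~V. Trushkin, ``Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions,'' \emph{IEEE Trans. Information Theory}, vol.~28, no.~2, pp.~187--198, 1982.

\bibitem{Kie} J.~Kieffer, ``Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function,'' \emph{IEEE Trans. Information Theory}, vol.~29, no.~1, pp.~42--47, 1983.

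\bibitem{RWSJ} M.~Rabi, J.~Wu, V.~Singh, and K.~H. Johansson, ``Estimating a scalar log-concave random variable, using a silence set based probabilistic sampling,'' arXiv:2303.04584, 2023.

\bibitem{Ibr} I.~A. Ibragimov, ``On the composition of unimodal distributions,'' \emph{Theory Probab. Appl.}, vol.~1, no.~2, pp.~255--260, 1956.

\bibitem{Kar} S.~Karlin, \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem{Miz} I.~Mizera, ``On consistent M-estimators: Tuning constants, unimodality and breakdown,'' \emph{Kybernetika}, vol.~30, no.~3, pp.~289--300, 1994.

\bibitem{Pre} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.
\end{thebibliography}
\end{document}
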